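# The Price of the Last Iterate: A Sharp Threshold for Hessian Sketching in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Newton methods produce statistically efficient iterates, and sketching makes them cheaper. We determine how much Hessian information this efficiency requires. A method plays $T$ points, observes one stochastic gradient at each, and may request $N$ Hessian–vector products, or *sketches*. Its *inflation* is the cumulative squared error of its iterates relative to that of exact Newton. For Gaussian quadratic problems with condition number $\kappa$, in any dimension $d\gg\log T$, we show that the minimax inflation has a sharp threshold at
$$N=\nu_c\log T,\qquad \nu_c=\Big(2\log\tfrac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{-1}\approx\tfrac{\sqrt\kappa}{4}.$$
Below the threshold the inflation is $\Theta(\sqrt\kappa)$. Above it, the inflation is $1+\Theta(\sqrt\kappa\log T/N)$. Hence full efficiency is possible if and only if $N/\log T\to\infty$. The lower bounds hold for all randomized methods, with no restriction on memory or running time. The upper bounds use gradient averaging and $O(d)$ memory. We also extend two of the upper bounds to general smooth, strongly convex objectives.

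## 1 Introduction

Many sequential decision problems require minimizing an expected loss
$$f(x)=\mathbb E_\xi[F(x;\xi)],\qquad x\in\mathbb R^d,$$
when the gradient $g_t=\nabla F(x_t;\xi_t)$ is observed only at the decision $x_t$ actually taken. In dosing, pricing and process control, the error of every iterate is therefore paid for. Let $x^\star$ be the minimizer and $H=\nabla^2f(x^\star)$. The benchmark for $\sqrt t(x_t-x^\star)$ is the optimal covariance
$$\Omega=H^{-1}\operatorname{Cov}(\nabla F(x^\star;\xi))H^{-1}.$$
The Polyak–Ruppert average of stochastic gradient descent (SGD) attains $\Omega$ (Ruppert, 1988; Polyak and Juditsky, 1992), but that average is never played. The points that SGD does play can be worse by nearly a condition number, whatever the stepsizes (Ge et al., 2019). Online Newton attains $\Omega$ with the iterates themselves (Leluc and Portier, 2023).

Sketched Newton methods lower the cost by solving each Newton system through a few products with the Hessian estimate (Na and Mahoney, 2025). This inflates the limiting covariance (Wang, Du and Na, 2026; Du et al., 2026). Wang, Ye and Na (2026) showed that gradient averaging removes the inflation for the averaged iterate. Their last iterate retains a gap, although their method sketches at every step. Godichon-Baggioni et al. (2026) reduce the cost differently, using mini-batches and a few Hessian columns per iteration. All of these results concern particular algorithms, so they do not show whether a computational–statistical trade-off is unavoidable.

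Classical theory suggests that it is avoidable. Lai and Robbins (1979) in one dimension, and Wei (1987) in any fixed dimension, obtained asymptotically efficient decisions from gradients alone. Those procedures learn the whole Hessian, however, and fixed-dimension asymptotics hide the cost of doing so. This leads to our question:

*How many Hessian sketches does any method need for its decisions to be statistically efficient, and what is lost with fewer?*

We answer it for all horizons that are subexponential in the dimension. With $N=\nu\log T$ sketches and $\kappa\ge2$, Theorem 4.5 gives the following picture.

| Sketching rate | Minimax inflation |
|---|---|
| $\nu=0$ | between $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ and $\sqrt\kappa$ |
| $\nu\le(1-\epsilon)\nu_c$ | $\Theta_\epsilon(\sqrt\kappa)$ |
| $\nu\ge(1+\epsilon)\nu_c$ | $1+\Theta_\epsilon(\sqrt\kappa/\nu)$ |

The closest lower bounds count exact matrix–vector products (Nemirovski and Yudin, 1983; Simchowitz et al., 2018; Simchowitz, 2018; Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). We take from this literature the idea of tracking the unobserved part of a random matrix. Our setting adds three **challenges**.

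**(a)** The method sees $T$ gradients, and $T$ may be nearly exponential in $d$. Counting queries gives nothing, and no subspace remains unobserved. We instead measure exploration by a posterior covariance and charge it to the error of the decisions.

**(b)** Noisy observations of a symmetric matrix give a posterior without product structure. We restore that structure by revealing a carefully chosen part of each noise vector.

**(c)** Above the threshold, the loss is a small multiple of the statistical error. We isolate it as a backlog of gradient noise that has been observed but not yet preconditioned.

The paper makes three **contributions**.

**(a)** We prove an exchange inequality between decision error and sketches (Theorem 4.3). To our knowledge, it is the first bound that separates the statistical efficiency of all gradient-only methods from that of Newton's method.

**(b)** We prove that no budget of order $\log T$ gives full efficiency, and we find the order of the remaining loss (Theorem 4.4).

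**(c)** We match both bounds by gradient averaging (Theorems 3.3 and 3.4). For general objectives with sampled Hessians, $O_\epsilon(\log T)$ sketches bring the cumulative squared gradient within a factor $1+\epsilon$ of its efficient value, uniformly in $d$ (Theorem 3.5).

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $C\succeq0$, we write $\|w\|_C^2=w^\top Cw$. We set $\Delta_t=x_t-x^\star$. Logarithms are natural.

## 2 Preliminaries

• **Methods.** In round $t=1,\dots,T$, a method may request sketches $Hs$ for adaptively chosen $s\in\mathbb R^d$. It then plays $x_t$ and observes $g_t$. It may request at most $N$ sketches in total. Methods are arbitrary measurable randomized rules, and they may know $T$ and $\kappa$.

• **The Gaussian quadratic class.** The class $\mathcal Q_{d,\kappa}$ consists of the losses
$$F(x;\xi)=\tfrac12x^\top Hx-b^\top x+\xi^\top x,\qquad I\preceq H\preceq\kappa I,\quad\|b\|\le2,\quad\xi\sim\mathcal N(0,I/d).$$
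Here $\Omega=H^{-2}/d$. The gradient at the origin is no larger in order than one noise vector, so poor initialization plays no role. A sketch is equivalent to evaluating one sample's gradient at a second point.

• **Inflation.** For $p\in\{0,1,2\}$, define
$$R_p=\sum_{t=1}^T\Delta_t^\top H^p\Delta_t,\qquad \rho_p=\frac{\mathbb E R_p}{\operatorname{tr}(H^p\Omega)\log T}.$$
Thus $R_0$ is the cumulative squared error, $R_1$ is twice the regret, and $R_2=\sum_t\|\nabla f(x_t)\|^2$. If $t\,\mathbb E[\Delta_t\Delta_t^\top]\to\Sigma$, then $\rho_p\to\operatorname{tr}(H^p\Sigma)/\operatorname{tr}(H^p\Omega)$. The minimax inflation is
$$\rho^\star(N)=\inf_{\text{methods with at most }N\text{ sketches}}\ \sup_{\mathcal Q_{d,\kappa}}\ \max_{p\in\{0,1,2\}}\rho_p .$$

• **Two benchmarks.** Exact Newton, $x_{t+1}=x_t-H^{-1}g_t/t$, has $\mathbb E[\Delta_{t+1}\Delta_{t+1}^\top]=\Omega/t$, so $\rho_p\to1$. SGD with stepsize $c/t$ needs $c>1/2$ for the $1/t$ rate. It then inflates the variance at an eigenvalue $\lambda$ by $c^2\lambda^2/(2c\lambda-1)>\lambda/4$, which can be of order $\kappa$.

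Throughout, we write
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\nu_c=\frac1{2\log(1/q)},\qquad\omega=\frac{q^2}{1-q^2}.$$
Note that $1/(1-q^2)=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$.

## 3 Attainable Efficiency with Gradient Averaging

This section gives three schemes. Each stores a constant number of vectors and does not need to know $T$. The first and third apply beyond quadratics, under the following assumptions.

**Assumption 3.1.** The function $f$ is twice continuously differentiable, with $I\preceq\nabla^2f\preceq\kappa I$. Given the past, $g_t$ has mean $\nabla f(x_t)$, and $\|g_t-\nabla f(x_t)\|^2$ has mean at most $\sigma^2+C_g\|\Delta_t\|^2$.

**Assumption 3.2.** A sketch at $(x,s)$ returns $\nabla^2F(x;\xi)s$ for a fresh sample $\xi$. It has mean $\nabla^2f(x)s$ and second moment at most $\Upsilon^2\|s\|^2$.

The first scheme uses no sketches. Put $\theta_t=1/(t+\tau)$ and $y_1=v_1=x_1$, and iterate
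$$x_t=\frac{y_t+\theta_tv_t}{1+\theta_t},\qquad y_{t+1}=x_t-\frac{\theta_t}{\sqrt\kappa}g_t,\qquad v_{t+1}=(1-\theta_t)v_t+\theta_t(x_t-g_t).\tag{1}$$
The sequence $v_t$ carries a running average of the gradients. The recursion and its Lyapunov function are those of accelerated gradient methods (Nesterov, 2004; Ghadimi and Lan, 2012). We tune them for the points that are played.

**Theorem 3.3.** *Under Assumption 3.1, scheme (1) with $\tau\ge2\sqrt\kappa(1+C_g)$ satisfies, for every $T$,*
$$\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\sqrt\kappa\,\big\{\sigma^2\log(1+T/\tau)+\sigma^2+2\tau\|\nabla f(x_1)\|^2\big\}.\tag{2}$$
*On $\mathcal Q_{d,\kappa}$, with $x_1=0$ and $\tau=2\sqrt\kappa$, it has $\max_p\rho_p\le\sqrt\kappa+o(1)$ as $T\to\infty$, uniformly in $d$ and in the instance.*

The other two schemes work in epochs. Set $t_{-1}=0$ and $t_k=\lceil e^{k/\nu}\rceil$ for $k\ge0$. Epoch $k$ plays a single point $y_k$ in the rounds $t_{k-1}<t\le t_k$; early epochs may be empty. One sketch is requested at the end of each epoch $k\ge1$. Thus at most $\nu\log T$ sketches precede round $T$.

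For a quadratic, the sketch is $Hy_k$. It lets us maintain $\hat b_k=t_k^{-1}\sum_{t\le t_k}(Hx_t-g_t)$. Then $Hy-\hat b_k$ is the average of all past gradients, transported to $y$. Starting from $y_0=y_{-1}=\hat b_{-1}=0$, we take one heavy-ball step per epoch:
$$y_{k+1}=y_k+q^2(y_k-y_{k-1})-(1-q)^2(Hy_k-\hat b_{k-1})+\frac{(1-q)^2}{1+q^2}(\hat b_k-\hat b_{k-1}).\tag{3}$$
The solver is never restarted. Each new increment of $\hat b_k$ enters with the first step of the second-order Richardson method (Golub and Varga, 1961).

**Theorem 3.4.** *Fix $\kappa>1$ and $\nu>\nu_c$. Uniformly in $d$ and over $\mathcal Q_{d,\kappa}$, scheme (3) satisfies*
$$\max_p\rho_p\le e^{1/\nu}\Big\{1+\frac{8}{(1-\nu_c/\nu)^3}\cdot\frac{\nu_c}{\nu}\Big\}+o(1)\qquad\text{as }T\to\infty.$$

For a general objective, let $\hat D_k$ be a sketch in the direction $y_k-y_{k-1}$, taken at a uniformly random point of the segment $[y_{k-1},y_k]$. Start from $y_0=x_1$ and $m_0=g_1$, and set
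$$y_k=y_{k-1}-\gamma m_{k-1},\qquad m_k=\frac{t_{k-1}}{t_k}(m_{k-1}+\hat D_k)+\frac1{t_k}\sum_{t_{k-1}<t\le t_k}g_t.\tag{4}$$
This is the recursive average of ROOT-SGD (Li et al., 2022) with the Hessian correction of Zhang et al. (2020), applied once per epoch instead of once per sample.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold. Let $0<\epsilon\le1/8$, $\gamma=\epsilon/\Upsilon^2$ and $\nu=\Upsilon^2/\epsilon^3$. Then scheme (4) satisfies*
$$\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le(1+8\epsilon)\sigma^2\log T+o(\log T).$$
*The remainder depends only on $\epsilon,\Upsilon,\sigma,C_g$ and a bound on $\|\Delta_1\|$.*

Assumption 3.2 makes $\nabla F(\cdot;\xi)$ Lipschitz in mean square. We may therefore take $\sigma^2=(1+\epsilon)\operatorname{tr}(H^2\Omega)$ and $C_g=(1+1/\epsilon)\Upsilon^2$. So logarithmically many sketches come arbitrarily close to the efficient constant.

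## 4 The Optimal Computational–Statistical Trade-off

In this section, $q\in(0,1)$ and $\nu\ge0$ are fixed, and the budget satisfies $N\le\nu\log T$. Limits are taken along any sequence of pairs $(d,T)$ with
$$T\to\infty,\qquad\log T=o(d).\tag{5}$$
All $o(1)$ terms are deterministic and do not depend on the method. We put $\delta=\sqrt{(\log T)/d}$, so that $\delta\to0$ and $\log T=o(\delta d)$.

### 4.1 Posterior structure and progress per call

Let $\mathrm{GOE}_r$ be the law of a symmetric $r\times r$ matrix with independent centered Gaussian entries on and above the diagonal. The variance is $2/d$ on the diagonal and $1/d$ off it. With $n=d+1$ and $a=q+1/q$, we draw the instance from
$$A=aI_n+W=\begin{pmatrix}H&-b\\-b^\top&*\end{pmatrix},\qquad W\sim\mathrm{GOE}_n.\tag{6}$$
With high probability, the spectrum of $H$ lies within $o(1)$ of $[a-2,a+2]$, and $(a+2)/(a-2)=\kappa$. We rescale into $\mathcal Q_{d,\kappa}$ when proving Theorem 4.5.

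Number the oracle calls $k=1,\dots,K=T+N$, padding with zero sketches if necessary. A gradient call at $x$ has $z_k=(x,1)$ and $\chi_k=1$. A sketch in direction $s$ has $z_k=(s,0)$ and $\chi_k=0$. The answer consists of the first $d$ coordinates of $Az_k$, plus noise when $\chi_k=1$. With the convention $0/0=0$, define
$$C_0=I_n,\qquad\ell_k=\|z_k\|_{C_{k-1}}^2,\qquad C_k=C_{k-1}-\frac{C_{k-1}z_kz_k^\top C_{k-1}}{\chi_k+\ell_k},\qquad r_k=\operatorname{tr}(I-C_k).\tag{7}$$
Then $0\preceq C_k\preceq C_{k-1}$. The quantity $r_k$ is the effective number of directions explored.

**Lemma 4.1.** *The experiment can be realized with a filtration $(\mathcal G_k)$ such that:*

*(a) $\mathcal G_k$ contains the method's random seed and its first $k$ answers;*

*(b) the noise in call $k$ is independent of $(W,\mathcal G_{k-1})$;*

*(c) given $\mathcal G_k$, the matrix $W$ has the law of $\hat W_k+C_k^{1/2}GC_k^{1/2}$, where $\hat W_k=\mathbb E[W\mid\mathcal G_k]$ and $G\sim\mathrm{GOE}_n$.*

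The next lemma is the core of the argument. Part (a) says that no known direction is well aligned with the unresolved part of a solution. Part (b) says that exploring through a gradient costs decision error.

**Lemma 4.2.** *Let $E$ and $Z$ be $\mathcal G_k$-measurable subspaces of $\mathbb R^n$ of dimension at most two. On the event $\{r_k\le\delta d,\ \|\hat W_k\|_F^2\le\sqrt\delta\,d\}$, the following hold with conditional probability $1-O(e^{-\delta d})$.*

*(a) For all $z\in Z$ and all $w$ with $Aw\in E$,*
$$(w^\top C_kz)^2\le(1-q^2+o(1))\,\|w\|_{C_k}^2\|z\|_{C_k}^2.$$

*(b) If call $k+1$ is a gradient call at $x_t$, then $\|\nabla f(x_t)\|^2\ge(1-o(1))\ell_{k+1}$.*

### 4.2 Lower bounds and the sketching threshold

We first apply Lemma 4.2 to $w=(x^\star,1)$. Each call shrinks $\|w\|_{C_k}^2$ by a limited factor. Accurate decisions force this quantity down to about $1/T$.

**Theorem 4.3 (exchange inequality).** *Under (5) and (6), every method satisfies, with probability tending to one,*
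$$(1-q^2)\sum_{t=1}^T\|\nabla f(x_t)\|^2+\frac N{\nu_c}\ \ge\ (1-o(1))\log T.$$

For large $\kappa$, both coefficients are close to $4/\sqrt\kappa$. A method must therefore do the work of about $(\sqrt\kappa/4)\log T$ sketches. Whatever it does not compute, it pays for in decision error.

Theorem 4.3 gives no information once $N\ge\nu_c\log T$. The next result applies at every finite rate.

**Theorem 4.4 (residual inflation).** *Under (5) and (6), every method satisfies, with probability tending to one,*
$$\frac{R_0}{\operatorname{tr}(\Omega)\log T}\ge1+\frac{q^2}{74+2\nu/\nu_c}-o(1).$$
*The corresponding ratios for $p=1,2$ are at least $1+c/(1+\nu)-o(1)$, where $c>0$ depends only on $q$.*

Together with Section 3, these bounds give our main result.

**Theorem 4.5 (sketching threshold).** *Fix $\kappa\ge2$ and assume (5). In (a) and (b), let $N=\lfloor\nu\log T\rfloor$; the inequalities hold up to an additive $o(1)$.*

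*(a) If $0\le\nu\le\nu_c$, then, for an absolute constant $C$,*
$$\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\Big(1-\frac\nu{\nu_c}\Big)\le\rho^\star(N)\le\min\Big\{\sqrt\kappa,\ \sqrt\kappa\Big(1-\frac\nu{\nu_c}\Big)+C\kappa^{3/8}\Big\}.$$

*(b) If $\nu>\nu_c$, then*
$$1+\frac{q^2}{76}\cdot\frac{\nu_c}\nu\le\rho^\star(N)\le e^{1/\nu}\Big\{1+\frac8{(1-\nu_c/\nu)^3}\cdot\frac{\nu_c}\nu\Big\}.$$

*(c) For an arbitrary sequence of budgets, $\rho^\star(N)\to1$ if and only if $N/\log T\to\infty$.*

Gradient averaging thus lowers the inflation of SGD from order $\kappa$ to $\sqrt\kappa$. No other use of gradients improves this by more than a factor of four. A sketching rate that is a fixed fraction below $\nu_c$ leaves the order $\sqrt\kappa$ unchanged. A rate that is a fixed fraction above $\nu_c$ removes the dependence on $\kappa$.

**Remark 4.6 (regret).** Under (6), with high probability, $\|H\|\le(1+q)^2/q+o(1)$ and $\operatorname{tr}(H\Omega)=q+o(1)$. Since $R_1\ge R_2/\|H\|$, the lower bound in (a) holds for regret alone, after division by four. So the worst-case regret of the best gradient-only method is between $\sqrt\kappa/16$ and $\sqrt\kappa$ times that of exact Newton.

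## 5 Conclusion

For the points a method actually plays, the trade-off between Hessian computation and statistical efficiency cannot be removed. Its scale is $\sqrt\kappa\log T$ sketches in total, far fewer than one per step. We located the threshold exactly and determined the inflation on each side up to constants. The exact minimax constant at $\nu=0$ and the behavior close to $\nu_c$ remain open. So does the optimal rate when the sketches themselves are noisy.

# Appendix

## A Additional Discussion

• **The dimension condition.** With $d$ sketches, a method knows $H$ and can run exact Newton. Theorem 4.5(c) therefore fails when $d=O(\log T)$, so (5) is its exact range.

• **Relation to Lai–Robbins and Wei.** The lower bounds hold along every sequence satisfying (5). Hence, for each $\kappa\ge2$ and $\epsilon>0$, there are $c>0$ and $T_0$ such that $\rho^\star(0)\ge(1-\epsilon)/(1-q^2)$ whenever $T_0\le T\le e^{cd}$. Otherwise, the exceptions would form such a sequence. The classical optimality of the cumulative cost can therefore set in only at horizons exponential in $d$.

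• **Scope.** The lower bounds concern the cumulative error of the points at which gradients are observed. They allow a separately reported average to be efficient. They also allow efficient late iterates after a costly exploration phase. They apply to any class containing $\mathcal Q_{d,\kappa}$. We make no claim about smaller classes in which the noise covariance itself reveals $H$.

## B Preparation Lemmas

**Lemma B.1.** *Let $Y\sim\mathcal N(v,\Gamma)$ with $\Gamma\ne0$, and let $m=\|v\|^2+\operatorname{tr}\Gamma$.*

*(a) For $u>0$, $\ \mathbb P\big(\|Y\|^2\le m-\sqrt{8u\|\Gamma\|m}\big)\le e^{-u}$.*

*(b) If $\operatorname{tr}\Gamma>4\|\Gamma\|$, then $\mathbb E\|Y\|^{-2}\le1/(m-4\|\Gamma\|)$.*

*Proof.* Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i\le\gamma=\|\Gamma\|$. For $\theta\ge0$,
$$\psi(\theta):=\log\mathbb Ee^{-\theta\|Y\|^2}=-\sum_i\Big\{\tfrac12\log(1+2\theta\gamma_i)+\frac{\theta v_i^2}{1+2\theta\gamma_i}\Big\}.$$
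Thus $\psi(\theta)\le-\theta m+2\theta^2\gamma m$, and Chernoff's bound gives (a).

For (b), concavity gives $\log(1+2\theta\gamma_i)\ge(\gamma_i/\gamma)\log(1+2\theta\gamma)$. Substituting $s=\theta/(1+2\theta\gamma)$, we obtain
$$\mathbb E\|Y\|^{-2}=\int_0^\infty e^{\psi(\theta)}d\theta\le\int_0^{1/(2\gamma)}(1-2s\gamma)^{\frac{\operatorname{tr}\Gamma}{2\gamma}-2}e^{-s\|v\|^2}ds\le\int_0^\infty e^{-s(m-4\gamma)}ds.\qquad\square$$

**Lemma B.2.** *Let $G\sim\mathrm{GOE}_r$ with $r/d\to1$. With probability $1-O(e^{-\delta d})$,*
$$\|G\|\le2+o(1),\qquad\tfrac1d\operatorname{tr}(aI+G)^{-1}=q+o(1),\qquad\tfrac1d\operatorname{tr}(aI+G)^{-2}=\omega+o(1).$$

*Proof.* We use two standard facts (Anderson et al., 2010, Chapter 2): $\mathbb E\|G\|\to2$, and the mean spectral distribution tends to the semicircle law on $[-2,2]$. The integral of $(a+x)^{-1}$ under that law is $(a-\sqrt{a^2-4})/2=q$. Differentiating in $a$ shows that the integral of $(a+x)^{-2}$ is $\omega$.

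Replace $a+x$ by $\max\{a+x,(a-2)/2\}$, which makes both functions bounded and Lipschitz. The three statistics are then $O(d^{-1/2})$-Lipschitz functions of independent standard Gaussians. Gaussian concentration bounds their deviations by $O(\sqrt\delta)$ with the stated probability. On that event the replacement has no effect. $\square$

**Lemma B.3.** *Let $\Xi\in\mathbb R^{r\times j}$ have independent $\mathcal N(0,1/d)$ entries, with $r,j\le d$. Let $R$ be a fixed symmetric matrix. With probability at least $1-2e^{-j}$,*
$$\big\|\Xi^\top R^2\Xi-d^{-1}\operatorname{tr}(R^2)I\big\|\le24\|R\|^2\sqrt{j/d}.$$

*Proof.* For a unit vector $v$, the weighted chi-square bound of Laurent and Massart (2000, Lemma 1) gives
$$\big|\|R\Xi v\|^2-d^{-1}\operatorname{tr}R^2\big|\le\|R\|^2(2\sqrt{ru}+2u)/d$$
with probability at least $1-2e^{-u}$. Take $u=4j$ and a union bound over a $1/4$-net of the sphere of size at most $9^j$. Passing from the net to the spectral norm costs a factor of two. $\square$

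## C Proofs of Section 3

### C.1 Proof of Theorem 3.3

Let $\mathcal E_t=f(y_t)-f(x^\star)+\frac12\|v_t-x^\star\|^2$. Write $\nabla_t=\nabla f(x_t)$, and let $\mathbb E_t$ denote expectation given the past. Smoothness gives
$$\mathbb E_tf(y_{t+1})\le f(x_t)-\frac{\theta_t}{\sqrt\kappa}\|\nabla_t\|^2+\frac{\theta_t^2}2\mathbb E_t\|g_t\|^2.$$
Since $\theta_t(v_t-x_t)=x_t-y_t$, convexity of the squared norm gives
$$\tfrac12\mathbb E_t\|v_{t+1}-x^\star\|^2\le\tfrac{1-\theta_t}2\|v_t-x^\star\|^2+(1-\theta_t)\nabla_t^\top(y_t-x_t)+\theta_t\big(\tfrac12\|\Delta_t\|^2-\nabla_t^\top\Delta_t\big)+\tfrac{\theta_t^2}2\mathbb E_t\|g_t\|^2.$$
By convexity, $\nabla_t^\top(y_t-x_t)\le f(y_t)-f(x_t)$. By strong convexity, $\frac12\|\Delta_t\|^2-\nabla_t^\top\Delta_t\le f(x^\star)-f(x_t)$. Adding the two displays yields
$$\mathbb E_t\mathcal E_{t+1}\le(1-\theta_t)\mathcal E_t-\frac{\theta_t}{\sqrt\kappa}\|\nabla_t\|^2+\theta_t^2\,\mathbb E_t\|g_t\|^2.$$

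Since $\|\Delta_t\|\le\|\nabla_t\|$, we have $\mathbb E_t\|g_t\|^2\le(1+C_g)\|\nabla_t\|^2+\sigma^2$. Put $\beta_t=\mathbb E\|\nabla_t\|^2$. Dividing by $\theta_t$, using the condition on $\tau$ and telescoping, we obtain
$$\sum_{t\le u}(1-\tau\theta_t/2)\beta_t\le\Phi(u):=\sqrt\kappa\{\tau\mathcal E_1+\sigma^2\log(1+u/\tau)\}\qquad\text{for all }u\ge0.$$
In particular, $\sum_{t\le u}\beta_t\le2\Phi(u)$. Therefore
$$\frac12\sum_{t\ge1}\tau\theta_t\beta_t=\frac12\int_0^\infty\frac{\tau\sum_{t\le u}\beta_t}{(u+\tau)^2}\,du\le\int_0^\infty\frac{\tau\Phi(u)}{(u+\tau)^2}\,du=\sqrt\kappa(\tau\mathcal E_1+\sigma^2).$$
Adding the last two displays and using $\mathcal E_1\le\|\nabla f(x_1)\|^2$ proves (2).

On $\mathcal Q_{d,\kappa}$, scheme (1) decouples in an eigenbasis of $H$. Apply (2) to the coordinate with eigenvalue $\lambda_i$, for which $\sigma^2=1/d$ and $C_g=0$. Multiply by $\lambda_i^{p-2}\le1$ and sum over $i$. For $T\ge2$, this gives
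$$\mathbb ER_p\le\sqrt\kappa\{\operatorname{tr}(H^p\Omega)(1+\log T)+8\tau\}.$$
The second claim follows because $\operatorname{tr}(H^p\Omega)\ge\kappa^{-2}$. $\square$

### C.2 Proof of Theorem 3.4

Put $\epsilon=1-\nu_c/\nu$, and work in one eigencoordinate with eigenvalue $\lambda\in[1,\kappa]$. Let $\bar\xi_k$ be the mean of the first $t_k$ noises. Then $\hat b_k=b-\bar\xi_k$. Let $u_j=\hat b_j-\hat b_{j-1}$.

• **Response of the solver.** Since $(1-q)^2\kappa=(1+q)^2$, we can write $1+q^2-(1-q)^2\lambda=2q\cos\phi$ with $\phi\in[0,\pi]$. By linearity of (3),
$$\lambda y_{k+1}-b=-\bar\xi_k-\sum_{j=1}^kP_{k+1-j}u_j-P_{k+1}u_0,\tag{8}$$
where $P_0=1$, $P_1=2q\cos\phi/(1+q^2)$ and $P_{i+1}=2q\cos\phi\,P_i-q^2P_{i-1}$. The solution is
$$P_i=q^i\Big(\cos i\phi+\frac{1-q^2}{1+q^2}\cos\phi\,\frac{\sin i\phi}{\sin\phi}\Big),$$
extended by continuity at the endpoints. We have $(1-q^2)/(1+q^2)=\tanh(1/(2\nu_c))\le1/(2\nu_c)$. Also, $1+s/2\le(2/\epsilon)e^{\epsilon s/4}$ for $s\ge0$. Hence
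$$P_i^2\le e^{-i/\nu_c}\Big(1+\frac i{2\nu_c}\Big)^2\le\frac4{\epsilon^2}\,e^{-i/\nu}e^{-\epsilon i/(2\nu_c)}.\tag{9}$$

• **Second moments.** We have $\mathbb E[\bar\xi_i\bar\xi_j]=1/(d\,t_{\max(i,j)})$. It follows that $\bar\xi_k,u_1,\dots,u_k$ are uncorrelated. So the first two terms on the right of (8) have combined second moment
$$\frac1{d\,t_k}\Big\{1+\sum_{i=1}^kP_i^2\,t_k\Big(\frac1{t_{k-i}}-\frac1{t_{k-i+1}}\Big)\Big\}.$$
The coefficient of $P_i^2$ is at most $2e^{i/\nu}$. As $k\to\infty$, it tends to $e^{i/\nu}(1-e^{-1/\nu})\le e^{i/\nu}/\nu$. By (9) and dominated convergence, the expression in braces is at most $1+8\nu_c/(\epsilon^3\nu)+o(1)$, uniformly in $\lambda$.

For the last term of (8), we have $\mathbb Eu_0^2=b^2+1/d$, and (9) gives $\sum_kt_{k+1}P_{k+1}^2=O(1)$. In particular,
$$t_k\,\mathbb E(\lambda y_{k+1}-b)^2=O(b^2+1/d).\tag{10}$$

• **Summation.** The point $y_{k+1}$ is played $t_{k+1}-t_k$ times, and $(t_{k+1}-t_k)/t_k\to e^{1/\nu}-1\le e^{1/\nu}/\nu$. At most $\nu\log T+2$ epochs are involved. Weight each coordinate by $\lambda^{p-2}$, and sum over coordinates and rounds. The first two terms of (8) contribute at most
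$$\big\{e^{1/\nu}\big(1+8\nu_c/(\epsilon^3\nu)\big)+o(1)\big\}\operatorname{tr}(H^p\Omega)\log T.$$
The last term of (8) and the first round contribute $O(1)$. Minkowski's inequality completes the proof. $\square$

### C.3 Proof of Theorem 3.5

Let $\eta_k=1-t_{k-1}/t_k$. Then $\eta_k\to\eta:=1-e^{-1/\nu}\le\epsilon^2\gamma$. Define
$$e_k=m_k-\nabla f(y_k),\qquad\tilde m_k=m_{k-1}+\nabla f(y_k)-\nabla f(y_{k-1}).$$
Jensen's inequality gives $I\preceq\nabla^2f\preceq\Upsilon I$, and $\gamma\Upsilon\le1$. Hence $\|\tilde m_k\|\le(1-\gamma)\|m_{k-1}\|$.

The sketch $\hat D_k$ is conditionally unbiased for $\nabla f(y_k)-\nabla f(y_{k-1})$. So (4) can be written as
$$e_k=(1-\eta_k)e_{k-1}+\zeta_k,\qquad m_k=\tilde m_k-\eta_ke_{k-1}+\zeta_k,\qquad\nabla f(y_k)=\tilde m_k-e_{k-1}.\tag{11}$$
Here $\zeta_k$ is centered given the earlier epochs, and
$$t_k\mathbb E\|\zeta_k\|^2\le\epsilon\gamma\,t_{k-1}\mathbb E\|m_{k-1}\|^2+\eta_k\big(\sigma^2+C_g\mathbb E\|\nabla f(y_k)\|^2\big).$$

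Put $a_k=t_k\mathbb E\|e_k\|^2$ and $c_k=(\gamma/\eta)t_k\mathbb E\|m_k\|^2$. The last identity in (11) gives
$$t_{k-1}\mathbb E\|\nabla f(y_k)\|^2\le(\sqrt{a_{k-1}}+\epsilon\sqrt{c_{k-1}})^2.\tag{12}$$
Thus the $C_g$ term is $o(1)(a_{k-1}+c_{k-1})$. Young's inequality gives
$$\|\tilde m_k-\eta_ke_{k-1}\|^2\le(1-\gamma)\|m_{k-1}\|^2+\eta_k^2\|e_{k-1}\|^2/\gamma.$$
We also have $(1-\gamma)/(1-\eta)+\epsilon\gamma\le1-\gamma/2$ and $\eta/(1-\eta)\le2\epsilon^2\gamma$. Therefore
$$\begin{aligned}a_k&\le(1-\eta)a_{k-1}+\epsilon\eta\,c_{k-1}+\eta\sigma^2+o(1)(1+a_{k-1}+c_{k-1}),\\ c_k&\le(1-\gamma/2)c_{k-1}+2\epsilon^2\gamma\,a_{k-1}+\gamma\sigma^2+o(1)(1+a_{k-1}+c_{k-1}).\end{aligned}$$

The limiting coefficient matrix is nonnegative, and both of its row sums are below one. So both sequences are bounded. Their limits superior satisfy $\bar a\le\sigma^2+\epsilon\bar c$ and $\bar c\le2\sigma^2+4\epsilon^2\bar a$. This gives $\bar c\le3\sigma^2$ and $\bar a\le(1+3\epsilon)\sigma^2$.

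By (12), the cost of epoch $k$ is at most
$$(e^{1/\nu}-1)\big(\sqrt{1+3\epsilon}+\sqrt3\,\epsilon\big)^2\sigma^2+o(1)\le(1+8\epsilon)\sigma^2/\nu+o(1).$$
Summing over at most $\nu\log T+2$ epochs proves the bound. The majorizing recursion and its initial values involve only the parameters listed in the theorem, which gives the uniformity. $\square$

## D Proofs of Section 4

### D.1 Proof of Lemma 4.1

If $G$ is a GOE matrix and $JJ^\top=C$, then $X=JGJ^\top$ satisfies
$$\operatorname{Cov}(X_{ij},X_{i'j'})=(C_{ii'}C_{jj'}+C_{ij'}C_{ji'})/d.\tag{13}$$
So the law of $X$ depends only on $C$.

Let $\mathcal G_0$ be generated by the seed. Assume the claim at $k-1$, condition on $\mathcal G_{k-1}$, and drop the indices. If $\ell=0$, then $Wz$ is already known. We reveal the noise, if any, and nothing changes.

Otherwise, factor $C=JJ^\top$, where $J$ has full column rank and $J^\top z=\sqrt\ell\,e_1$. Then $W=\hat W+JGJ^\top$ for a GOE matrix $G$ determined by $W$, and
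$$Wz=\hat Wz+\sqrt\ell\,JGe_1.$$

• **Sketch.** Reveal $Ge_1$, which determines the answer. The centered posterior of $G$ is the law of $DGD$, with $D=\operatorname{diag}(0,1,\dots,1)$.

• **Gradient.** Let $\Theta=\operatorname{diag}(2/(2+\ell),1,\dots,1)$. Independently of $W$ and of each other, draw
$$\zeta\sim\mathcal N(0,\Theta/d),\qquad\zeta'\sim\mathcal N\big(0,(I_n-J\Theta J^\top)/d\big).$$
This is possible because $J\Theta J^\top\preceq C\preceq I$. The vector $J\zeta+\zeta'$ has law $\mathcal N(0,I_n/d)$ given $(W,\mathcal G_{k-1})$. We use its first $d$ coordinates as the gradient noise.

Reveal $\sqrt\ell\,Ge_1+\zeta$ and $\zeta'$, which determine the answer. The entries of $G$ remain independent Gaussians. For $j>1$, the precision of $G_{j1}$ becomes $d(1+\ell)$. The precision of $G_{11}$ becomes
$$d/2+d\ell(2+\ell)/2=d(1+\ell)^2/2.$$
So the centered posterior of $G$ is the law of $DGD$, with $D=\operatorname{diag}((1+\ell)^{-1/2},1,\dots,1)$.

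In both cases $JD^2J^\top=C-Czz^\top C/(\chi+\ell)$, which is the update (7). $\square$

### D.2 Proof of Lemma 4.2

Condition on $\mathcal G_k$ and write $W=\hat W+C^{1/2}GC^{1/2}$. Put $\eta=\delta^{1/8}$.

• **Part (a): removing the explored directions.** Let $U$ be spanned by the eigenvectors of $C$ with eigenvalue below $1-\eta$. Let $U'$ be spanned by the eigenvectors of $\hat W$ with eigenvalue exceeding $\eta$ in absolute value. The hypotheses give $\dim U\le\eta^7d$ and $\dim U'\le\eta^2d$. For large $d$, we can therefore choose a $\mathcal G_k$-measurable subspace
$$V\supseteq U+\hat WU+U'+E+C^{1/2}Z,\qquad\dim V=\lceil2\eta^2d\rceil.$$
Let $P$ be the orthogonal projection onto $V^\perp$. Then $\|P\hat W\|\le\eta$ and $\|P(C^{1/2}-I)\|\le\eta$.

Take any $w$ with $Aw\in E$, and put $y=C^{1/2}w$. The claim is trivial if $y=0$, so normalize $\|y\|=1$. Let $w_\perp$ be the component of $w$ orthogonal to $U$. It satisfies $\|w_\perp\|\le2$. Since $P$ annihilates $U$ and $\hat WU$,
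$$\|Pw-Py\|=\|P(I-C^{1/2})w_\perp\|\le2\eta,\qquad\|P\hat Ww\|=\|P\hat Ww_\perp\|\le2\eta.$$
Moreover, $0=PAw=aPw+P\hat Ww+PC^{1/2}Gy$. Consequently,
$$\|P(aI+G)y\|\le(2a+2+\|G\|)\eta.\tag{14}$$

• **Part (a): the unexplored block.** Write $G$ and $y=(y_1,y_2)$ in blocks with respect to $V\oplus V^\perp$. By orthogonal invariance, $G_{22}$ is a GOE matrix. The block $G_{21}$ has independent $\mathcal N(0,1/d)$ entries and is independent of $G_{22}$.

Let $R=(aI+G_{22})^{-1}$. Apply Lemma B.2 to $G$ and $G_{22}$, and then Lemma B.3 given $G_{22}$. With probability $1-O(e^{-\delta d})$, we have $\|G\|=O(1)$, $\|R\|=O(1)$, and
$$\|RG_{21}v\|^2\ge(\omega-o(1))\|v\|^2\qquad\text{for all }v\in V.$$
This event does not depend on $w$. On it, (14) gives $\|y_2+RG_{21}y_1\|=O(\eta)$. Hence
$$1-\|y_1\|^2=\|y_2\|^2\ge\omega\|y_1\|^2-o(1).$$
So $\|y_1\|^2\le1/(1+\omega)+o(1)=1-q^2+o(1)$. For $z\in Z$, the vector $C^{1/2}z$ lies in $V$, and therefore
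$$|w^\top Cz|=|y^\top C^{1/2}z|\le\|y_1\|\,\|z\|_C.$$

• **Part (b).** Write $z=z_{k+1}$ and $\ell=\ell_{k+1}$. We may assume $\ell>0$. By (13), $\nabla f(x_t)$ is conditionally Gaussian. Its covariance $\Gamma$ is the leading $d\times d$ block of $(\ell C+Czz^\top C)/d$. Thus
$$\|\Gamma\|\le2\ell/d,\qquad\operatorname{tr}\Gamma\ge\ell(\operatorname{tr}C-1)/d\ge(1-\delta)\ell.$$
Lemma B.1(a) with $u=\delta d$ gives the claim. $\square$

### D.3 Proof of Theorem 4.3

• **Localization.** By (7), a sketch increases $r_k$ by at most one. A gradient call increases it by at most $\min\{1,\ell_k\}$. Let $k^\dagger$ be the first index with $r_k>\delta d$, or $K$ if there is none. By (13),
$$\mathbb E[\|W\|_F^2\mid\mathcal G_k]=\|\hat W_k\|_F^2+\{(\operatorname{tr}C_k)^2+\operatorname{tr}C_k^2\}/d.$$
We have $n^2-(\operatorname{tr}C_k)^2\le2nr_k$ and $n-\operatorname{tr}C_k^2\le2r_k$. Optional stopping therefore gives
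$$\mathbb E\|\hat W_{k^\dagger}\|_F^2\le(2n+2)(\delta d+1)/d=O(\delta d).$$
By Doob's maximal inequality, with probability $1-O(\sqrt\delta)$,
$$\max_{k\le k^\dagger}\|\hat W_k\|_F^2\le\sqrt\delta\,d.\tag{15}$$

Put $S_t=\sum_{i\le t}g_i$ and $h_t=x_t-t^{-1}\sum_{i<t}x_i$. Before each call of round $t$, apply Lemma 4.2 with
$$E=E_t:=\operatorname{span}\{e_n,(S_{t-1},0)\}.$$
Let $Z$ be spanned by the next query, together with $(h_t,0)$ if the next call is the gradient call.

Let $\mathcal A$ be the event on which (15) holds, Lemma B.2 holds for $H-aI$, and none of these applications fails while its hypotheses hold. Since $Ke^{-\delta d}\to0$, we have $\mathbb P(\mathcal A)\to1$.

Fix a constant $M'$, and work on $\mathcal A\cap\{R_2\le M'\log T\}$. Suppose $r_j\le\delta d$ for all $j<k$. Then Lemma 4.2(b) applies to all calls up to $k$, and for large $T$,
$$r_k\le N+2R_2=O(\log T)\le\delta d.$$
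By induction, $r_k\le\delta d$ for all $k\le K$, and Lemma 4.2 applies at every call.

• **Progress per call.** Let $\gamma=1-q^2+o(1)<1$ be the constant in Lemma 4.2(a). For a call $k$ in round $t$, and any $w$ with $Aw\in E_t$, (7) gives
$$\|w\|_{C_k}^2\ge\Big(1-\frac{\gamma\ell_k}{\chi_k+\ell_k}\Big)\|w\|_{C_{k-1}}^2\ge e^{-\pi_k}\|w\|_{C_{k-1}}^2.\tag{16}$$
Here $\pi_k=-\log(1-\gamma)$ for a sketch. For a gradient call we take $\pi_k=\gamma\ell_k$, using $1-\gamma\ell/(1+\ell)\ge1/(1+\gamma\ell)$. By Lemma 4.2(b),
$$\Lambda:=\sum_k\pi_k\le(1+o(1))\{(1-q^2)R_2+N/\nu_c\}.\tag{17}$$

• **Required progress.** Take $M'=1/(1-q^2)$. The theorem is trivial when $R_2>M'\log T$. Otherwise, put $w=(x^\star,1)$. Then $Aw$ is a multiple of $e_n$, and $\|w\|\ge1$. So (16) gives $\|w\|_{C_K}^2\ge e^{-\Lambda}$.

On the other hand, (7) is equivalent to
$$\|v\|_{C_k}^2=\min_{\beta\in\mathbb R}\big\{\|v-\beta z_k\|_{C_{k-1}}^2+\chi_k\beta^2\big\}\qquad\text{for all }v.$$
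Iterate this identity, choosing $\beta=1/T$ at gradient calls and $\beta=0$ at sketches. The last coordinate cancels, and
$$\|w\|_{C_K}^2\le\Big\|\frac1T\sum_{t=1}^T\Delta_t\Big\|^2+\frac1T\le\frac{R_0+1}T=O\Big(\frac{\log T}T\Big).$$
Hence $\Lambda\ge\log T-O(\log\log T)$, and (17) completes the proof. $\square$

### D.4 Proof of Theorem 4.4

• **Step 1: separating the statistical error.** In this step only, condition on $H$ and on the method's own history before $g_t$, without the extra information of Lemma 4.1. The prior of $b$ is $\mathcal N(0,I/d)$, independently of $H$. The only observations of $b$ are $Hx_i-g_i=b-\xi_i$ for $i<t$. Therefore
$$x^\star\sim\mathcal N(\hat x_t,\Omega/t),\qquad\hat x_t=\frac1t\sum_{i<t}(x_i-H^{-1}g_i).$$
On the event of Lemma B.2, $\|H^p\Omega\|=O(\operatorname{tr}(H^p\Omega)/d)$. Apply Lemma B.1(a) to $H^{p/2}\Delta_t$ with $u=\delta d$, and take a union bound over $t$. With probability tending to one,
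$$R_p\ge(1-o(1))\Big\{\operatorname{tr}(H^p\Omega)\log T+\sum_{t=1}^T\|x_t-\hat x_t\|_{H^p}^2\Big\},\qquad p=0,1,2.\tag{18}$$
This step holds for any number of sketches.

Now fix $M>0$ and work on $\mathcal A\cap\{R_0\le M\omega\log T\}$. There $R_2=O(\log T)$, so (16) and (17) apply. We have $R_2\le\|H\|^2R_0$ and $(1-q^2)(a+2)^2\omega=(1+q)^4\le16$. Hence
$$\Lambda\le(16M+\nu/\nu_c+o(1))\log T.\tag{19}$$

• **Step 2: the backlog.** Let $C^{(t)}$ be the matrix (7) just after the gradient call of round $t$. It depends only on the queries, so it is fixed before $\xi_t$ is drawn. Define
$$u_t=(H^{-1}S_t,0),\qquad B_t=\|u_t\|_{C^{(t)}}^2,\qquad B_t^-=\|u_{t-1}\|_{C^{(t)}}^2.$$
Since $Au_{t-1}\in E_t$, (16) gives
$$B_t^-\ge e^{-\Lambda_t}B_{t-1},\qquad t\ge2,\tag{20}$$
where $\Lambda_t$ is the sum of $\pi_k$ over round $t$.

Next, $(x_t-\hat x_t,0)=(h_t,0)+u_{t-1}/t$. Let $C'$ be the matrix just before the gradient call of round $t$, so that $I\succeq C'\succeq C^{(t)}$. Bounding the cross term by Lemma 4.2(a) and completing the square gives
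$$\|x_t-\hat x_t\|^2\ge\|(h_t,0)+u_{t-1}/t\|_{C'}^2\ge\frac{1-\gamma}{t^2}\|u_{t-1}\|_{C'}^2\ge(q^2-o(1))\frac{B_t^-}{t^2}.\tag{21}$$

• **Step 3: fresh noise replenishes the backlog.** We have $u_t=u_{t-1}+(\Delta_t,0)+(H^{-1}\xi_t,0)$. Condition on $W$ and on everything revealed before the gradient call of round $t$. By Lemma 4.1(b), the vector $(C^{(t)})^{1/2}u_t$ is Gaussian, with mean and covariance
$$\mu_t=(C^{(t)})^{1/2}\{u_{t-1}+(\Delta_t,0)\},\qquad\Gamma_t=(C^{(t)})^{1/2}\operatorname{diag}(\Omega,0)(C^{(t)})^{1/2}.$$
On our event, $\|\Gamma_t\|\le\|\Omega\|=O(1/d)$ and $\operatorname{tr}\Gamma_t\ge\operatorname{tr}\Omega-\delta d\|\Omega\|$. So there is a deterministic $\omega'=\omega-o(1)$ for which
$$I_t:=\mathbf 1\{\operatorname{tr}\Gamma_t-4\|\Gamma_t\|\ge\omega'\}$$
equals one for every $t$ on our event.

Put $D_t=\|\mu_t\|^2+\omega'$. Both $I_t$ and $D_t$ are determined by the conditioning. By Lemma B.1(b), the product $\prod_{t\le T}(D_t/B_t)^{I_t}$ has expectation at most one on the whole probability space. Markov's inequality then shows that, on our event and outside a set of probability $2/\log T$,
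$$\sum_{t=1}^T\log\frac{D_t}{B_t}\le\log\log T,\qquad\Big\|\sum_{t=1}^T\xi_t\Big\|^2\le T\log T.$$
The second bound and $\|\sum_t\Delta_t\|^2\le TR_0$ give $B_T\le\|u_T\|^2=O(T\log T)$. Shift the index of $B_t$ in the first bound, and use $D_1\ge\omega'$ and (20). This yields
$$\sum_{t=2}^T\log\frac{D_t}{B_t^-}\le\Lambda+(1+o(1))\log T.\tag{22}$$

• **Step 4: summation.** The triangle inequality gives $\sqrt{B_t^-}\le\|\mu_t\|+\|\Delta_t\|$. Hence
$$\sqrt{B_t^-/D_t}\le1-\frac{\omega'}{2D_t}+\frac{\|\Delta_t\|}{\sqrt{D_t}}.$$
Using $\log s\le s-1$ and Young's inequality, we obtain
$$\log\frac{D_t}{B_t^-}\ge\frac{\omega'}{D_t}-\frac{2\|\Delta_t\|}{\sqrt{D_t}}\ge\frac{\omega'}{2D_t}-\frac{2\|\Delta_t\|^2}{\omega'}.$$
Together with (19) and (22), this gives
$$\sum_{t=2}^T\frac{\omega'}{D_t}\le(L+o(1))\log T,\qquad L:=36M+2+2\nu/\nu_c.$$

Restrict the sums to $\log T\le t\le T$, where $\sum1/t=(1-o(1))\log T$. By Cauchy–Schwarz,
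$$\sum\frac{D_t}{t^2}\ge\frac{(\sum1/t)^2}{\sum1/D_t}\ge\Big(\frac\omega L-o(1)\Big)\log T.$$
Moreover, $\sqrt{D_t}\le\sqrt{B_t^-}+\|\Delta_t\|+\sqrt{\omega'}$, and $\sum(\|\Delta_t\|^2+\omega')/t^2=o(1)$ on this range. By Minkowski's inequality, the same lower bound holds for $\sum B_t^-/t^2$. Then (21) gives
$$\sum_{t=1}^T\|x_t-\hat x_t\|^2\ge\Big(\frac{q^2\omega}L-o(1)\Big)\log T.\tag{23}$$

For $p=0$, take $M=2$ and recall that $\operatorname{tr}\Omega=\omega+o(1)$. If $R_0>2\omega\log T$, the claim is immediate. Otherwise it follows from (18) and (23).

For $p=1,2$, we may assume that the ratio is at most two. Then $R_0\le M\omega\log T$ for some $M$ depending only on $q$. Since $\lambda_{\min}(H)\ge a-2-o(1)$, the claim again follows from (18) and (23). $\square$

### D.5 Proof of Theorem 4.5

• **Lower bounds.** Use the prior (6) with a parameter $q'\in(0,q)$. Its limiting condition number is $\{(1+q')/(1-q')\}^2<\kappa$. So there is a constant $c>0$ such that $I\preceq cH\preceq\kappa I$ and $\|b\|\le2$ with probability tending to one. The change $(H,x)\mapsto(cH,x/c)$ preserves the gradients, the number of sketches, and each ratio $R_p/\operatorname{tr}(H^p\Omega)$.

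These ratios are nonnegative on the class. A lower bound that holds with probability tending to one therefore also bounds their expectation on some instance of the class, up to $o(1)$. Apply Theorems 4.3 and 4.4, note that $\operatorname{tr}(H^2\Omega)=1$, and let $q'\uparrow q$. For (b), use $74+2\nu/\nu_c\le76\nu/\nu_c$.

• **Upper bounds.** Theorem 3.4 gives (b), and Theorem 3.3 gives the bound $\sqrt\kappa$ in (a). For the other bound in (a), we may assume $\nu>0$. Put $\epsilon=\kappa^{-1/8}$ and $\nu'=\nu_c/(1-\epsilon)$.

Run (3) at rate $\nu'$ until it has used $N$ sketches. This happens after round $t_N=T^{\nu/\nu'+o(1)}$. Then run (1) from the point $y_{N+1}$, with $\tau=t_N$. Apply (2) in each eigencoordinate, conditionally on the first phase. By (10), the initial terms have total expectation $O(1)$. Hence
$$\max_p\rho_p\le\frac\nu{\nu'}\,e^{1/\nu'}(1+8\epsilon^{-3})+\sqrt\kappa\Big(1-\frac\nu{\nu'}\Big)+o(1).$$
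For $\kappa\ge2$, we have $e^{1/\nu'}\le q^{-2}\le34$. Also, $1-\nu/\nu'\le1-\nu/\nu_c+\epsilon$. Since $\epsilon^{-3}=\epsilon\sqrt\kappa=\kappa^{3/8}$, the bound follows.

• **Part (c).** Inequality (18) holds for every budget, so $\liminf\rho^\star(N)\ge1$. If $N/\log T\to\infty$, the upper bound in (b) eventually applies for each fixed $\nu>\nu_c$. Letting $\nu\to\infty$ gives $\rho^\star(N)\to1$. Otherwise, $N\le\nu\log T$ along a subsequence for some $\nu>\nu_c$. On that subsequence, the lower bound in (b) keeps $\rho^\star(N)$ away from one. $\square$
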